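# Limits of data covering for online optimization with concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far streaming data can be compressed in distributionally robust optimization without spoiling the performance certificates. The data lie in the unit ball of $\mathbb R^m$, with $m\ge2$ fixed, and the costs are concave and Lipschitz in the uncertainty. With $p$ centers, the Incremental Covering Algorithm of Li and Martínez has worst-case error of order $p^{-1/m}$. We determine what the best Wasserstein clustering can gain. The cell means of an optimal Euclidean clustering of order $r\in[1,\infty)$ have worst-case error of exact order $p^{-(m+r)/(m(m+r-1))}$; for $k$-means, the exponent is $(m+2)/(m(m+1))$. We also find the exact order under a sufficiently large $L^q$ bound on the density. We then construct a deterministic one-pass algorithm with error $O(p^{-2/m}\log^2p)$ on every stream and at every time. It retains $O(p\log p)$ real numbers between arrivals, however long the stream is. No distribution with $p$ atoms in the ball achieves a better worst-case exponent. We do not claim that the algorithm runs in polynomial time.

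## I. Introduction

A decision made from streaming data should come with a certificate, that is, an upper bound on its expected cost that holds with high probability. Wasserstein distributionally robust optimization (DRO) supplies such bounds, but the problem that defines them grows with every sample. Li and Martínez [1] control this growth with an Incremental Covering (I-Cover) Algorithm. It replaces the data by $p$ weighted centers within Wasserstein distance $\omega$, and the certificate increases by a multiple of $\omega$. The natural improvement is to choose the centers that minimize this distance. However, the costs in [1] are concave in the uncertainty, and the Wasserstein distance ignores concavity. This work determines how much the natural improvement achieves, and how much more is possible online.

*Literature Review.* The certificates in [1] rest on the convex reformulation of [2]. Compression by minimizing a Wasserstein distance is the subject of scenario reduction [3], [4] and of optimal quantization [5]. The closest works to ours are [6] and its online counterpart [7]. They show that cluster means preserve the guarantee for concave costs. For smooth costs, they bound the loss by the curvature times the $k$-means objective. Without a curvature bound, the estimate in [7, Lemma 4.2] is again a Wasserstein distance, of worst-case order $p^{-1/m}$.

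On the real line, and under assumptions on the density, optimal quadratic quantizers integrate convex Lipschitz functions with error $O(p^{-2})$ [8]. The exponent $2/m$ is known for quadrature of convex functions against Lebesgue measure [9]. For $m\ge5$, it is also attained in expectation by a random sample of size $p$ [10], although a sample gives no one-sided bound. Streaming summaries for the smaller class of hinge losses appear in [11], [12]. The usual deterministic route to streaming is merge-and-reduce [13], [14], whose storage grows with the stream, whereas that of the I-Cover Algorithm does not.

*Statement of Contributions.* Throughout, the dimension $m\ge2$ is fixed, the data are bounded, and the costs are concave and Lipschitz with no bound on their curvature. We answer two questions: 1) how good is the best Wasserstein cover, and 2) how good can a deterministic online cover be if its storage is independent of the stream length?

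For 1), Section V shows that the cell means of an optimal Euclidean cover of order $r\in[1,\infty)$ have worst-case error of exact order $p^{-\alpha}$, where

$$
\alpha=\frac{(2-1/q)(m+r)}{m\,(m+r-1/q)}. \tag{1}
$$

Here $q=1$ stands for arbitrary distributions, and $q\in(1,\infty]$ for densities with $L^q$ norm at most a sufficiently large constant. Thus bounded densities give the exponent $2/m$ without any smoothness of the cost. For arbitrary data, however, exact $k$-means improves the exponent of [1] only by the factor $(m+2)/(m+1)$. The hard distributions depend on $p$.

For 2), Section VI attains the optimal exponent $2/m$, up to a factor $\log^2p$, on every stream. This result concerns the number of centers and the storage between arrivals, not running time. To our knowledge, both answers are new. All proofs are in the Appendix.

## II. Preliminaries

Let $|\cdot|$ be the Euclidean norm, $B(z,t)$ the closed ball with center $z$ and radius $t$, and $\mathcal Z:=B(0,1)\subset\mathbb R^m$. We measure transport in this norm; [1] uses the 1-norm. The last coordinate vector is $e_m$, and $\mu(g):=\int g\,d\mu$. Let $\mathcal G$ be the set of convex 1-Lipschitz functions on $\mathbb R^m$ with $g(0)=0$. The positive constants $c,C$ may change between occurrences. They depend only on $m$ and, in Section V and its proofs, on the parameters $r,q,A$.

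A *merger* of a finite measure $\mu$ is obtained by partitioning $\mu$ into cells and moving the mass of each cell to its mean. For a list of weighted points, the cells are arbitrary groups of entries. By Jensen's inequality, a merger $\nu$ satisfies $\nu(g)\le\mu(g)$ for every convex $g$. We call

$$
\Delta(\mu,\nu):=\sup_{g\in\mathcal G}\,\{\mu(g)-\nu(g)\}
$$

its *gap*. Gaps are subadditive under unions of lists and under repeated merging.

## III. Problem Description

Consider the problem $\inf_{\boldsymbol x}\mathbb E_{\mathbb P}[f(\boldsymbol x,\xi)]$. The distribution $\mathbb P$ is observed through a stream $\xi_1,\xi_2,\dots$, with empirical distributions $\hat{\mathbb P}^n$.

**Assumption III.1 (Bounded data).** The dimension satisfies $m\ge2$, and the data lie in $\mathcal Z$.

**Assumption III.2 (Concave Lipschitz costs).** For every $\boldsymbol x$, the function $f(\boldsymbol x,\cdot):\mathbb R^m\to\mathbb R$ is concave, and it is $L$-Lipschitz on a neighborhood of $\mathcal Z$.

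Given a radius $\epsilon>0$ and a distribution $\mathbb Q=\sum_k\theta_k\delta_{\zeta_k}$, the certificate of [1], [2] is

$$
J(\boldsymbol x;\mathbb Q):=\sup\Big\{\sum_k\theta_kf(\boldsymbol x,\zeta_k-y_k)\ \Big|\ \sum_k\theta_k|y_k|\le\epsilon\Big\}. \tag{2}
$$

It bounds the expected cost whenever $\mathbb P$ is within 1-Wasserstein distance $\epsilon$ of $\mathbb Q$. The size of (2) is proportional to the number of atoms of $\mathbb Q$. Our goal is to replace $\hat{\mathbb P}^n$ by a distribution with at most $p$ atoms, chosen without reference to $f$.

The I-Cover Algorithm opens a ball of radius $\omega$ at each uncovered data point, so it may need on the order of $\omega^{-m}$ centers. Its error can be of order $\omega$ even if the centers are moved to the cell means. Indeed, it merges a stream that alternates between $\pm\frac\omega2e_m$, and for even $n$ the function $|\langle e_m,\xi\rangle|$ then gives a gap of $\omega/2$.

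## IV. Certificate Design

The first lemma reduces the quality of a certificate to the gap. Its left inequality is the observation of [6] mentioned above.

**Lemma IV.1 (Certificates of a merger).** *Let Assumptions III.1 and III.2 hold, and let $\tilde{\mathbb P}^n$ be a merger of $\hat{\mathbb P}^n$. Then, for all $\boldsymbol x$ and $\epsilon>0$,*

$$
0\le J(\boldsymbol x;\tilde{\mathbb P}^n)-J(\boldsymbol x;\hat{\mathbb P}^n)\le L\,\Delta(\hat{\mathbb P}^n,\tilde{\mathbb P}^n).
$$

*The supremum of this difference over costs with $L=1$ is at least $\Delta(\hat{\mathbb P}^n,\tilde{\mathbb P}^n)-\epsilon$.*

A merger therefore inherits the performance guarantee of the full data set without an enlarged radius. As the radius shrinks, the gap becomes exactly the worst-case price of compression. A standard quantization argument limits how small that price can be.

**Lemma IV.2 (A limit for all covers).** *For every $p$, there is a data set of $2p$ points in $\mathcal Z$ such that every distribution $\mathbb Q$ on $\mathcal Z$ with at most $p$ atoms satisfies*

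$$
\sup_{g\in\mathcal G}|\hat{\mathbb P}^{2p}(g)-\mathbb Q(g)|\ge cp^{-2/m}.
$$

## V. Wasserstein-Optimal Covering

In this section, $\mathbb P$ is any distribution on $\mathcal Z$, possibly an empirical one. Fix $r\in[1,\infty)$. An *$r$-optimal cover* consists of centers $\mathcal C=(c_1,\dots,c_p)\in\mathcal Z^p$ that minimize

$$
D(\mathcal C):=\int\min_k|\xi-c_k|^r\,\mathbb P(d\xi),
$$

together with a Borel partition into nearest-center cells $V_1,\dots,V_p$. The minimum of $D^{1/r}$ is the smallest $r$-Wasserstein distance from $\mathbb P$ to a distribution with at most $p$ atoms [5]. The cases $r=1$ and $r=2$ are $k$-median and $k$-means. We write $\tilde{\mathbb P}$ for the merger defined by the cells.

Let $\mathcal M_1$ be the set of all distributions on $\mathcal Z$. For $q\in(1,\infty]$, let $\mathcal M_q$ contain those with a density of $L^q$ norm at most $A$.

### A. The upper bound

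Two facts drive the estimate. First, an optimal cover leaves little to be gained from one more center. This is a version of the micro–macro inequalities of quantization theory [15].

**Lemma V.1 (Gain from an additional center).** *For $p\ge4$, every $r$-optimal cover satisfies*

$$
D(\mathcal C)-D(\mathcal C\cup\{z\})\le Cp^{-1-r/m}\qquad\text{for all }z\in\mathbb R^m.
$$

Second, a convex Lipschitz function is nearly affine on most small balls. For $g\in\mathcal G$, let $u_t(z)$ be the average of $g$ over $B(z,t)$ minus $g(z)$.

**Lemma V.2 (Average flatness).** *For all $t>0$, we have $0\le u_t\le t$ and $\int_{B(0,2)}u_t\le Ct^2$. Moreover, if $a,z\in B(\xi,h)$ and $v\in\partial g(a)$, then*

$$
g(\xi)-g(a)-\langle v,\xi-a\rangle\le2^{m+1}u_{6h}(z). \tag{3}
$$

**Theorem V.1 (Gap of an optimal cover).** *Let $m\ge2$, $r\in[1,\infty)$ and $q\in[1,\infty]$, and let $\alpha$ be given by (1). For every $\mathbb P\in\mathcal M_q$ and every $r$-optimal cover with $p$ centers,*

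$$
\Delta(\mathbb P,\tilde{\mathbb P})\le Cp^{-\alpha}.
$$

Since $\alpha>1/m$, this improves the worst-case order given by the Wasserstein distance.

### B. The matching example

The next lemma lets us prescribe the cells of an optimal cover.

**Lemma V.3 (Forced cells).** *Consider $p$ disjoint open balls in $\mathcal Z$, with centers $z_j$ and radii $R_j$. Let $\mathbb P=\sum_{j=1}^p\mu_j$, where $\mu_j$ has mass $w_j$ and is supported in $B(z_j,R_j/320)$. Suppose that, for some $\Lambda>0$,*

$$
\Lambda\le w_jR_j^r\le16\Lambda\qquad\text{for all }j.
$$

*Then the cells of every $r$-optimal cover with $p$ centers split $\mathbb P$ into $\mu_1,\dots,\mu_p$.*

We place a few heavy, narrow clumps along the kink of $|\langle e_m,\xi\rangle|$. Many light, widely spaced clumps then use up all the centers that could have split the heavy ones.

**Theorem V.2 (Sharpness of the exponent).** *Let $m,r,q,\alpha$ be as in Theorem V.1, and let $A\ge A_0(m)$ for a suitable constant $A_0(m)$. For every sufficiently large $p$, there is $\mathbb P\in\mathcal M_q$ such that every $r$-optimal cover with $p$ centers satisfies*

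$$
\mathbb P(g_0)-\tilde{\mathbb P}(g_0)\ge cp^{-\alpha},\qquad g_0(\xi):=|\langle e_m,\xi\rangle|.
$$

*For $q=1$, one can take $\mathbb P$ to be an empirical distribution with $2p$ atoms. For $\beta\in(0,1)$, the bound then also holds, with probability at least $1-\beta$, when $\mathbb P$ is replaced by the empirical distribution of $n\ge32p\log(4p/\beta)$ independent samples from it.*

Thus the obstruction occurs with independent data and one fixed cost, even if the clustering is recomputed exactly from the whole history.

**Remark V.1 (Smooth costs).** The function $-g_0$ is the uniform limit on $\mathcal Z$ of $-\sqrt{g_0^2+\tau^2}-\tau|\xi|^2$ as $\tau\downarrow0$. Hence differentiability and strong concavity, as assumed in [1], do not improve the exponent unless the curvature is bounded uniformly.

**Remark V.2 (Why cell means are used).** For $r\ne2$, the centers themselves can give an error of order $p^{-1/m}$. Apply Lemma V.3 with equal masses and equal radii $R$ of order $p^{-1/m}$. Put one third of each clump at $z_j$ and two thirds at $z_j+de_m$, where $d=R/320$. The optimal center is $z_j+tde_m$, where $t$ minimizes $t^r+2(1-t)^r$ on $[0,1]$. The error on the linear cost $\langle e_m,\xi\rangle$ is $|t-2/3|\,d$, and $t=2/3$ only for $r=2$.

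## VI. Sandwich Incremental Covering

We now construct an online cover that beats the exponent of Section V on arbitrary data. The difficulty is that an algorithm which discards data cannot measure its own error, and so cannot tell which costs it is serving badly.

Our remedy is to enclose each batch of data between two small distributions. Their accumulated difference bounds the error and identifies a cost that needs attention. The cells of the next batch are then fitted to that cost.

### A. The S-Cover Algorithm

Fix $p\ge2$, and put $\sigma:=p^{-2/m}$. We need two offline tools. The first is a functional form of the polytope approximations of Dudley [16] and of Bronshtein and Ivanov [17].

**Lemma VI.1 (A sandwich for one cost).** *For every $g\in\mathcal G$, there are at most $Cp$ points $z_j\in B(0,5)$ and affine functions $\ell_j\le g$ such that, for all $\xi\in\mathcal Z$,*

$$
\max_j\ell_j(\xi)\ge g(\xi)-\sigma, \tag{4}
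$$

$$
\min\Big\{\sum_j\gamma_jg(z_j)\ \Big|\ \gamma\ge0,\ \sum_j\gamma_j=1,\ \sum_j\gamma_jz_j=\xi\Big\}\le g(\xi)+\sigma. \tag{5}
$$

The second adapts the idea of low-crossing matchings [18].

**Lemma VI.2 (Reduction of a stored list).** *Let $m\ge2$. Every finite list of weighted points in $B(0,5)$, with total weight $W$, has a merger with at most $p$ points and gap at most $\eta W$, where $\eta:=C\sigma\log p$.*

Let $\mathrm{Reduce}$ return a merger with at most $p$ points and the smallest gap, with a fixed rule for ties. A *store* is a collection of lists, maintained by merge-and-reduce [13]. A new list enters at level $0$. Whenever two lists have the same level, their union is reduced and moved up one level. We identify a store with the sum of its lists.

Fix a $\sigma$-net $Y$ of $B(0,5)$ with $|Y|\le Cp^2$, and write $\|g\|_Y^2:=\sum_{y\in Y}g(y)^2$. Let $T$ be the least power of two with $T\ge|Y|/\sigma^2$, so that $\log T\le C\log p$. The stream is divided into epochs $i=0,1,\dots$, and epoch $i$ consists of $T$ batches of $b=2^i$ points. The algorithm keeps an archive list, a lower store and an upper store, all initially empty.

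---

**Sandwich Covering (S-Cover) Algorithm**

1. *Start of a batch.* Let $G:=(\text{upper store}-\text{lower store})/b$. Choose $g$ that attains
$$
\Psi(G):=\max_{g\in\mathcal G}\big\{G(g)-\sigma^{-1}\|g\|_Y^2\big\}. \tag{6}
$$
Retain only the objects $z_j$, $g(z_j)$ and $\ell_j$ of Lemma VI.1.
2. *Arrival of $\xi$.* Assign $\xi$ to an index $j$ that maximizes $\ell_j(\xi)$, and update the count and mean of that cell. These cells form the *lower list*. Solve (5) and add $\gamma_j$ to the weight of each $z_j$. These weighted points form the *upper list*.
3. *End of a batch.* Move the two lists into their stores.
4. *End of an epoch.* Replace the archive by the reduction of its union with the lower store. Empty both stores.
5. *Output at time $n$.* Return the reduction $\tilde{\mathbb P}^n$ of the union of the archive, the lower store and the current lower list. This step does not change the state.

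---

The two lists give the Jensen and Edmundson–Madansky bounds of stochastic programming [19]. The maximum in (6) exists by the Arzelà–Ascoli theorem. This choice of $g$ is the follow-the-regularized-leader rule of online learning [20], applied to a record of the error that is itself compressed.

### B. Analysis of the S-Cover Algorithm

**Theorem VI.1 (Anytime guarantee with bounded storage).** *Let Assumption III.1 hold, and let $p\ge2$. The S-Cover Algorithm retains at most $Cp\log p$ real numbers between arrivals. For every stream and every $n$, its output is a merger of $\hat{\mathbb P}^n$ with at most $p$ atoms, and*

$$
\Delta(\hat{\mathbb P}^n,\tilde{\mathbb P}^n)\le Cp^{-2/m}\log^2p.
$$

*Consequently, for all costs satisfying Assumption III.2, all $\boldsymbol x$ and all $\epsilon>0$,*

$$
J(\boldsymbol x;\hat{\mathbb P}^n)\le J(\boldsymbol x;\tilde{\mathbb P}^n)\le J(\boldsymbol x;\hat{\mathbb P}^n)+CLp^{-2/m}\log^2p.
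$$

Like the covering bound in [1], this guarantee holds on every stream and consumes none of the confidence level. By Lemma IV.2, its exponent cannot be improved.

**Remark VI.1 (Computational cost).** The retained numbers are coordinates, weights, affine coefficients, function values and counters. The time and scratch space needed for (6), Lemma VI.1 and $\mathrm{Reduce}$ are not counted. The sizes of these problems depend only on $p$ and $m$, but $\mathrm{Reduce}$, as defined, searches over partitions.

## VII. Comparison of the Covers

The table lists the worst-case exponents for arbitrary data, including the dimensions of the two case studies in [1]. The last column gives the order of $p$ at which the corresponding bound reaches $n^{-1/m}$. At a fixed confidence level and for $m\ge3$, that is the order of the radius used in [1]. All entries follow from the results above, and none is simulated.

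| Cover | Exponent | $m=3$ | $m=10$ | Centers |
|---|---|---|---|---|
| I-Cover | $1/m$ | 0.333 | 0.100 | $n$ |
| Optimal $k$-means | $\frac{m+2}{m(m+1)}$ | 0.417 | 0.109 | $n^{(m+1)/(m+2)}$ |
| Optimal $k$-median, with cell means | $\frac{m+1}{m^2}$ | 0.444 | 0.110 | $n^{m/(m+1)}$ |
| S-Cover, up to $\log^2p$ | $2/m$ | 0.667 | 0.200 | $\sqrt n\,\log^mn$ |

## VIII. Conclusions

For bounded data in a fixed dimension $m\ge2$ and concave Lipschitz costs, we have found the exact worst-case order of the error of Wasserstein-optimal covering. On arbitrary data, its exponent is only slightly better than that of incremental covering when $m$ is large. A deterministic online cover can nevertheless double the exponent of incremental covering, with storage independent of the stream length, and no cover can do more. Removing the logarithms, finding a fast implementation and treating unbounded data remain open.

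## Appendix

Besides convex duality, the minimax theorem and Chernoff bounds, we use two standard tools. The first is the volume comparison of balls. A fixed ball has an $h$-net of at most $Ch^{-m}$ points for $h\le1$, and any $K\ge2$ of its points include two at distance at most $CK^{-1/m}$. The second is the following.

**Theorem A.1 (Entropy of convex functions [21]).** *For $0<\tau\le10$, there is a finite set $\mathcal G_\tau\subset\mathcal G$ with $\log|\mathcal G_\tau|\le C\tau^{-m/2}$ such that every $g\in\mathcal G$ is within $\tau$ of an element of $\mathcal G_\tau$, uniformly on $B(0,5)$.*

## Proofs

### Lemma IV.1

Take perturbations that are feasible in (2) for $\hat{\mathbb P}^n$, and average them within each cell. The averages are feasible for $\tilde{\mathbb P}^n$ because the norm is convex. The objective does not decrease because $f(\boldsymbol x,\cdot)$ is concave. This proves the left inequality.

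For $\lambda\ge0$, let $f_\lambda(\xi):=\sup_y\{f(\boldsymbol x,\xi-y)-\lambda|y|\}$. Since $\epsilon>0$, Slater's condition gives a $\lambda$ with

$$
J(\boldsymbol x;\hat{\mathbb P}^n)=\lambda\epsilon+\hat{\mathbb P}^n(f_\lambda),\qquad J(\boldsymbol x;\tilde{\mathbb P}^n)\le\lambda\epsilon+\tilde{\mathbb P}^n(f_\lambda).
$$

This $f_\lambda$ is finite, concave and $\lambda$-Lipschitz. If $\lambda>L$, then $f_\lambda=f(\boldsymbol x,\cdot)=f_L$ on $\mathcal Z$, since the supergradients of $f(\boldsymbol x,\cdot)$ there have norm at most $L$. In either case, $f_\lambda$ agrees on $\mathcal Z$ with a concave $L$-Lipschitz function. Subtraction gives the right inequality.

Finally, take $f=-g$ with $g\in\mathcal G$. Then $J(\boldsymbol x;\tilde{\mathbb P}^n)\ge-\tilde{\mathbb P}^n(g)$ and $J(\boldsymbol x;\hat{\mathbb P}^n)\le-\hat{\mathbb P}^n(g)+\epsilon$. ∎

### Lemma IV.2

Choose $2p$ points in $\mathcal Z$ at mutual distances at least $2d$, where $d=cp^{-1/m}$. Let $S$ be the support of $\mathbb Q$. At least $p$ of the points are at distance at least $d$ from $S$. Hence the function

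$$
\operatorname{dist}(\xi,S)^2=|\xi|^2-\max_{a\in S}\{2\langle a,\xi\rangle-|a|^2\}
$$

has integral at least $d^2/2$ under $\hat{\mathbb P}^{2p}$, and integral zero under $\mathbb Q$. On $\mathcal Z$, it is the difference of two restrictions of convex 2-Lipschitz functions. One of these has integration error at least $d^2/4$. ∎

### Lemma V.1

Comparison with a net gives $D(\mathcal C)\le Cp^{-r/m}$. Put $w_k:=\mathbb P(V_k)$ and $D_k:=\int_{V_k}|\xi-c_k|^r\,d\mathbb P$. At least $p/2$ indices satisfy both $w_k\le4/p$ and $D_k\le4D(\mathcal C)/p$. Two of them, $i\ne j$, have $|c_i-c_j|\le Cp^{-1/m}$.

Let $\mathcal C'$ be $\mathcal C$ without its $i$th entry. Reassigning $V_i$ to $c_j$ gives

$$
D(\mathcal C')-D(\mathcal C)\le2^{r-1}\big(D_i+w_i|c_i-c_j|^r\big)\le Cp^{-1-r/m}.
$$

We may assume that $z\in\mathcal Z$, since projecting $z$ onto $\mathcal Z$ does not increase its distance to any point of $\mathcal Z$. By optimality,

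$$
D(\mathcal C)\le D(\mathcal C'\cup\{z\})\le D(\mathcal C\cup\{z\})+D(\mathcal C')-D(\mathcal C).
$$

The second step integrates the inequality $\min(a',d)-\min(a,d)\le a'-a$, valid for $a'\ge a$. The claim follows. ∎

### Lemma V.2

The bounds $0\le u_t\le t$ follow from convexity and the Lipschitz property. By symmetry, $2u_t(z)$ is the average over $y\in B(0,t)$ of

$$
g(z+y)+g(z-y)-2g(z)\ge0.
$$

The integral of this expression along a line parallel to $y$ equals $|y|^2$ times the total increase of the slope of $g$ on that line. It is thus at most $2t^2$. Integrating over the lines that meet $B(0,2)$, and then over $y$, gives $\int_{B(0,2)}u_t\le Ct^2$.

To prove (3), subtract from $g$ a supporting affine function at $z$. The result $k$ is convex and nonnegative, and its average over $B(z,6h)$ is $u_{6h}(z)$. For $y\in B(z,3h)$, the value $k(y)$ is at most the average of $k$ over $B(y,3h)$, so $k(y)\le2^mu_{6h}(z)$. Both $\xi$ and $2a-\xi$ lie in $B(z,3h)$. The subgradient inequality at $a$ now gives

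$$
\begin{aligned}
g(\xi)-g(a)-\langle v,\xi-a\rangle&\le g(\xi)+g(2a-\xi)-2g(a)\\
&=k(\xi)+k(2a-\xi)-2k(a)\le2^{m+1}u_{6h}(z).\qquad∎
\end{aligned}
$$

### Theorem V.1

The gap is at most $2$, so we may assume that $p\ge4$. Put $s:=1/q$, and define $h_0$ by

$$
h_0^{\,m+r-s}=p^{-1-r/m},\qquad\text{so that}\qquad h_0^{\,2-s}=p^{-\alpha}. \tag{7}
$$

Fix $g\in\mathcal G$ and $v_k\in\partial g(c_k)$. For $\xi\in V_k$, set

$$
\rho(\xi):=|\xi-c_k|,\qquad F(\xi):=g(\xi)-g(c_k)-\langle v_k,\xi-c_k\rangle.
$$

The subgradient inequality, evaluated at each cell mean, gives $\mathbb P(g)-\tilde{\mathbb P}(g)\le\mathbb P(F)$. We bound $\mathbb P(F)$ in two steps.

*Step 1) Points close to their centers.* On $\{\rho\le h_0\}$, inequality (3) with $z=\xi$ gives $F\le Cu_{6h_0}$. For $q=1$, the contribution of this set is at most $Ch_0$. For $q>1$, Hölder's inequality and Lemma V.2 bound it by

$$
CA\,\|u_{6h_0}\|_\infty^{s}\,\|u_{6h_0}\|_{L^1(\mathcal Z)}^{1-s}\le Ch_0^{2-s}.
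$$

*Step 2) The remaining points.* Let $h=2^jh_0$ with $j\ge1$, and let $\nu_h$ be the restriction of $\mathbb P$ to $\{h/2<\rho\le h\}$. Since $\rho\le2$, only $h<4$ matters. Adding a center at $z$ lowers $D$ by at least

$$
\big((h/2)^r-(h/8)^r\big)\,\nu_h(B(z,h/8)).
$$

By Lemma V.1, it follows that $\nu_h(B(z,h/8))\le Cp^{-1-r/m}h^{-r}$ for all $z$. Average (3) over $z\in B(\xi,h/8)$ and exchange the order of integration to obtain

$$
\nu_h(F)\le Ch^{-m}\int_{B(0,2)}u_{6h}(z)\,\nu_h(B(z,h/8))\,dz\le Cp^{-1-r/m}h^{2-m-r}.
$$

Since $m+r>2$, the sum over $j$ is geometric. By (7), it is at most $Ch_0^{2-s}$. Together, the two steps give $\mathbb P(F)\le Cp^{-\alpha}$. ∎

### Lemma V.3

Take an optimal cover, and count its centers with multiplicity. Call $j$ *neglected* if $B(z_j,R_j/4)$ contains no center. Otherwise, call $j$ *good* if the $j$th open ball contains exactly one center, and *crowded* if it contains more. Let $N$ be the number of neglected indices. There are only $p$ centers, so at most $N$ indices are crowded.

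For a good index, the center in its ball is the unique nearest center to every point in the support of $\mu_j$, because $\frac14+\frac1{320}<1-\frac1{320}$. Keep these centers, and use $z_j$ as the center for every other index.

The cost of a good clump does not increase. A neglected clump previously cost at least $8^{-r}\Lambda$, and each neglected or crowded clump now costs at most $16\cdot320^{-r}\Lambda$. The change in $D$ is therefore at most

$$
N\Lambda\,\big(32\cdot320^{-r}-8^{-r}\big).
$$

This is negative if $N\ge1$. Hence $N=0$, and every index is good. ∎

### Theorem V.2

Let $s=1/q$, let $h=h_0$ be given by (7), and put $k:=\lfloor h^{1-m}\rfloor$. Since $(m-1)(m+r)<m(m+r-1)$, we have $k\le p/2$ for large $p$. We use two kinds of clumps.

- *Heavy clumps.* Choose $k$ points in the disc $B(0,1/2)\cap e_m^\perp$, at mutual distances at least $h/8$. Give each the radius $R_j=h/16$ and the mass $w_j=h^{1-s}/(2k)$.
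- *Light clumps.* Choose $p-k$ points in $B(e_m/2,1/8)$, at mutual distances at least $p^{-1/m}/8$. Give each the radius $R_j=p^{-1/m}/16$, and divide the remaining mass equally among them.

These points exist, because maximal separated sets in the disc and in the ball have at least $(4/h)^{m-1}$ and $p$ elements, respectively. The resulting open balls are disjoint and lie in $\mathcal Z$. The heavy masses lie in $[h^{m-s}/2,\,h^{m-s}]$, and the light masses lie in $[1/(2p),\,2/p]$. By (7),

$$
\Lambda_0\le w_jR_j^r\le4\Lambda_0,\qquad\Lambda_0:=\tfrac12\,16^{-r}p^{-1-r/m}. \tag{8}
$$

For $q>1$, let $\mu_j$ be uniform on $B(z_j,R_j/320)$. The light clumps have bounded density. The heavy ones have density at most $Ch^{-s}$ on a set of volume at most $Ch$. These constants depend only on $m$, so the $L^q$ norm is at most some $A_0(m)$.

By Lemma V.3, every optimal cover merges exactly the clumps. The function $g_0$ is affine on each light clump and vanishes at the mean of each heavy one. Its average on a heavy clump is $ch$, and the heavy clumps have total mass $h^{1-s}/2$. Thus

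$$
\mathbb P(g_0)-\tilde{\mathbb P}(g_0)\ge ch^{2-s}=cp^{-\alpha}.
$$

For $q=1$, divide each clump equally between $z_j\pm(R_j/320)e_m$. The same argument applies. The $2p$ masses are rational, so $\mathbb P$ is an empirical distribution, and each mass is at least $1/(4p)$.

Now draw $n$ independent samples. By the Chernoff bounds, all empirical masses are within a factor of two of the true ones, except with probability at most $4pe^{-n/(32p)}\le\beta$. On this event, (8) shows that Lemma V.3 applies with $\Lambda=\Lambda_0/2$. Merging masses $a$ and $a'$ at heights $\pm d$ lowers the integral of $g_0$ by $2d\min(a,a')$. Hence at least half of the previous error remains. ∎

### Lemma VI.1

Let $h=\sqrt\sigma\le1$, and take an $h$-net $\{y_j\}$ of $B(0,4)$ with at most $Cp$ points. Define

$$
z_j:=\arg\min_z\big\{g(z)+\tfrac12|z-y_j|^2\big\},\qquad v_j:=y_j-z_j\in\partial g(z_j),
$$

and $\ell_j(\xi):=g(z_j)+\langle v_j,\xi-z_j\rangle$. Since $|v_j|\le1$, we have $|z_j|\le5$.

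Suppose that $v\in\partial g(z)$ and $|z+v|\le4$. Choose $j$ with $|z+v-y_j|\le h$, so that

$$
|z-z_j|^2+|v-v_j|^2+2\langle z-z_j,v-v_j\rangle\le\sigma.
$$

The inner product is the sum of the nonnegative numbers $g(z)-\ell_j(z)$ and $g(z_j)-g(z)-\langle v,z_j-z\rangle$. Therefore,

$$
|z-z_j|\le h,\qquad g(z)-\ell_j(z)\le\tfrac\sigma2,\qquad g(z_j)-g(z)-\langle v,z_j-z\rangle\le\tfrac\sigma2. \tag{9}
$$

Taking $z=\xi$ proves (4).

By linear programming duality, (5) follows once we show that $a(\xi)\le g(\xi)+\sigma$ for every affine function $a$ with $a(z_j)\le g(z_j)$ for all $j$. Let $w$ be the gradient of $a$, and put $\varphi:=g-a$.

If $|w|\le3$, let $z$ minimize $\varphi(z)+\frac12|z-\xi|^2$. Then $v:=\xi+w-z$ belongs to $\partial g(z)$, and $|z+v|\le4$. By (9),

$$
0\le\varphi(z_j)\le\varphi(z)+\langle\xi-z,z_j-z\rangle+\tfrac\sigma2\le\varphi(z)+\tfrac12|\xi-z|^2+\sigma\le\varphi(\xi)+\sigma.
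$$

If $|w|>3$, apply (9) at $z=\xi+2w/|w|$, which lies in $B(0,3)$. Then $g(z_j)-g(\xi)\le3$ and $a(z_j)-a(\xi)\ge|w|>3$. Hence $\varphi(\xi)>\varphi(z_j)\ge0$. ∎

### Lemma VI.2

We show that a list of $M\ge M_0(m)$ points can be shortened by a fixed fraction with gap at most $CWM^{-2/m}\log M$. Repeating this until at most $p$ points remain proves the lemma, because the lengths decrease geometrically. If $p<M_0$, it suffices to merge all the points.

Select the $K:=4\lfloor M/8\rfloor$ lightest points. Each has weight at most $2W/M$. Put $\tau_0:=K^{-2/m}$, and for a pair $e=\{z,z'\}$ define

$$
d_e(g):=g(z)+g(z')-2g\big(\tfrac{z+z'}2\big)\in[0,10].
$$

Merging a selected pair lowers the integral of $g$ by at most $(2W/M)\,d_e(g)$. To see this, subtract a supporting affine function at the midpoint, which makes $g$ nonnegative and zero there.

*Step 1) A random pair that suits every cost.* Fix $g\in\mathcal G$, and choose a subgradient $v$ at each selected point $z$. Then

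$$
d_e(g)\le\tfrac12\langle z-z',v-v'\rangle\le\tfrac18\big|(z+v)-(z'+v')\big|^2.
$$

The vectors $z+v$ lie in $B(0,6)$. As long as at least $K/2$ points remain, we can therefore remove a pair with $d_e(g)\le C_1\tau_0$. This produces a matching of $K/4$ such pairs.

The map $g\mapsto d_e(g)$ is linear, and $\mathcal G$ is convex. By the minimax theorem, there is a random matching of $K/4$ pairs whose expected average value of $d_e(g)$ is at most $C_1\tau_0$ for every $g\in\mathcal G$. Let $e$ be a uniformly chosen pair of this matching. Then $\mathbb E\,d_e(g)\le C_1\tau_0$ for all $g$, and each point belongs to $e$ with probability at most $4/K$.

*Step 2) Sampling.* Draw $N:=\lfloor K/64\rfloor$ independent copies of $e$. Each meets another with probability at most $8N/K\le1/8$. By Markov's inequality, with probability at least $3/4$, at least $N/2$ of them meet no other.

Consider the scales $\tau=2^i\tau_0\le10$, with $i\ge0$. For $g\in\mathcal G_\tau$, let $X_g$ count the drawn pairs with $d_e(g)>\tau$. This is a binomial variable with mean at most $C_1K\tau_0/\tau$, so $\mathbb E\exp(X_g)\le\exp(2C_1K\tau_0/\tau)$. Since $m\ge2$, Theorem A.1 gives

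$$
\log|\mathcal G_\tau|\le CK(\tau_0/\tau)^{m/2}\le CK\tau_0/\tau.
$$

By a union bound, the probability that some $X_g$ exceeds $C_2K\tau_0/\tau$ is at most $\exp(-(C_2-C)K\tau_0/\tau)$. Since $K\tau_0\ge1$, the sum of these probabilities over all scales is below $1/4$ for a large constant $C_2$.

Fix an outcome with $N/2$ isolated pairs and no such excess. For an arbitrary $g\in\mathcal G$, passing to its approximation in $\mathcal G_\tau$ changes each $d_e(g)$ by at most $4\tau$. Thus at most $C_2K\tau_0/\tau$ drawn pairs have $d_e(g)>5\tau$, and

$$
\sum_ed_e(g)\le5\tau_0N+\sum_\tau10\tau\cdot\frac{C_2K\tau_0}{\tau}\le CK\tau_0\log K.
$$

Merging the isolated pairs removes at least $cM$ points, with gap at most $CWM^{-2/m}\log M$. ∎

### Theorem VI.1

Each store holds at most $1+\log_2T$ lists of at most $Cp$ points. The archive and the current batch need $O(p)$ numbers. This proves the storage bound. The output arises from the data by merging alone, so it is a merger. We bound its gap in three steps, and we may assume that $\eta\ge\sigma$.

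*Step 1) One batch.* Fix an epoch, and divide all weights by its batch size $b$. Let $P_t$, $Q_t$ and $U_t$ be the data, the lower list and the upper list of batch $t$. These are probability measures on $B(0,5)$. Let $g_t$ be the function chosen for this batch. By Jensen's inequality,

$$
Q_t(g)\le P_t(g)\le U_t(g)\qquad\text{for all }g\in\mathcal G. \tag{10}
$$

On cell $j$, the affine function $\ell_j\le g_t$ has the same integral under $Q_t$ and $P_t$. Hence (4) gives $Q_t(g_t)\ge P_t(g_t)-\sigma$. Also, (5) gives $U_t(g_t)\le P_t(g_t)+\sigma$.

For any $g\in\mathcal G$, the function $g-g_t$ is 2-Lipschitz, so $|g-g_t|\le\|g-g_t\|_Y+2\sigma$ on $B(0,5)$. It follows that

$$
(U_t-Q_t)(g)\le6\sigma+2\|g-g_t\|_Y. \tag{11}
$$

*Step 2) One epoch.* Let $G_t$ be the difference of the stores after batch $t$, with $G_0=0$. Write

$$
G_t=G_{t-1}+U_t-Q_t+E_t,
$$

where $E_t$ is the effect of the reductions, and let $\|E\|:=\sup_{g\in\mathcal G}|E(g)|$. Each store receives weight at most $T$, and each unit of weight undergoes at most $\log_2T$ reductions there. By Lemma VI.2, the gaps of the reductions in either store sum to at most $H:=T\eta\log_2T$. In particular, $\sum_t\|E_t\|\le2H$.

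The function $g_t$ maximizes the concave quadratic in (6), with $G=G_{t-1}$, over the convex set $\mathcal G$. The first-order condition gives

$$
G_{t-1}(g)-\sigma^{-1}\|g\|_Y^2\le\Psi(G_{t-1})-\sigma^{-1}\|g-g_t\|_Y^2\qquad\text{for all }g\in\mathcal G.
$$

Add (11), use $2a-a^2/\sigma\le\sigma$, and maximize over $g$ to obtain

$$
\Psi(G_t)\le\Psi(G_{t-1})+7\sigma+\|E_t\|.
$$

Now $\Psi(0)=0$, and $\sigma^{-1}\|g\|_Y^2\le25|Y|/\sigma\le25T\sigma$ on $\mathcal G$. Hence $G_t(g)\le32T\sigma+2H$ for all $t\le T$ and all $g\in\mathcal G$. By (10),

$$
\sum_{j\le t}(P_j-Q_j)(g)\le\sum_{j\le t}(U_j-Q_j)(g)\le G_t(g)+2H\le32T\sigma+4H.
$$

The reductions in the lower store add at most $H$ to the gap. An unfinished batch adds at most $2\le2T\sigma$.

*Step 3) All epochs.* Return to unit weight per data point. The archive reduction at the end of epoch $i$ acts on weight at most $T2^{i+1}$, so its gap is at most $T2^{i+1}\eta$. With Step 2, epoch $i$ contributes at most $CT2^i\eta\log T$ in total, whether or not it is finished.

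If the $n$th point belongs to epoch $i\ge1$, then $n\ge T2^{i-1}$. Summing over the epochs, and adding $n\eta$ for the output reduction, gives a total gap of at most $Cn\eta\log T$.

If the $n$th point belongs to epoch $0$, every batch is a single point and $Q_t=P_t$. Only the reductions contribute, and they give at most $n\eta(2+\log_2T)$.

In both cases, division by $n$ gives

$$
\Delta(\hat{\mathbb P}^n,\tilde{\mathbb P}^n)\le C\eta\log T\le Cp^{-2/m}\log^2p.
$$

The certificate bounds follow from Lemma IV.1. ∎

## References

[1] D. Li and S. Martínez, "Data assimilation and online optimization with performance guarantees," arXiv:1901.07377, 2019.

[2] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations," *Math. Program.*, vol. 171, 2018.

[3] J. Dupačová, N. Gröwe-Kuska, and W. Römisch, "Scenario reduction in stochastic programming," *Math. Program.*, vol. 95, 2003.

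[4] N. Rujeerapaiboon, K. Schindler, D. Kuhn, and W. Wiesemann, "Scenario reduction revisited: fundamental limits and guarantees," *Math. Program.*, vol. 191, 2022.

[5] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[6] I. Wang, C. Becker, B. Van Parys, and B. Stellato, "Mean robust optimization," arXiv:2207.10820.

[7] I. Wang and B. Stellato, "Fast online distributionally robust optimization via data compression," arXiv:2504.08097, version of August 2026.

[8] V. Lemaire, T. Montes, and G. Pagès, "New weak error bounds and expansions for optimal quantization," *J. Comput. Appl. Math.*, vol. 371, 2020.

[9] C. Katscher, E. Novak, and K. Petras, "Quadrature formulas for multivariate convex functions," *J. Complexity*, vol. 12, 1996.

[10] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré, "Faster Wasserstein distance estimation with the Sinkhorn divergence," in *NeurIPS*, 2020.

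[11] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff, "Streaming complexity of SVMs," arXiv:2007.03633.

[12] Y. Li, H. Lin, and D. P. Woodruff, "The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines," arXiv:2211.07132.

[13] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

[14] Z. Karnin and E. Liberty, "Discrepancy, coresets, and sketches in machine learning," arXiv:1906.04845.

[15] S. Graf, H. Luschgy, and G. Pagès, "The local quantization behavior of absolutely continuous probabilities," *Ann. Probab.*, vol. 40, 2012.

[16] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[17] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

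[18] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete Comput. Geom.*, vol. 4, 1989.

[19] J. R. Birge and F. Louveaux, *Introduction to Stochastic Programming*, 2nd ed. Springer, 2011.

[20] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, vol. 4, 2012.

[21] E. M. Bronshtein, "$\varepsilon$-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.
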